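\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Tracy--Widom criteria for J\'anossy densities\\ from a single telescoping identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A J\'anossy density of a determinantal point process with kernel $K$ is a correlation function times the Fredholm determinant of the kernel $\tilde K$ conditioned on $k$ loci. Nishigaki proved that if $K$ satisfies the Tracy--Widom criteria (a Christoffel--Darboux form whose components obey a traceless linear differential system with polynomial coefficients), then so does $\tilde K$. We give a proof that treats all $k$ loci at once and obtains both criteria from one telescoping identity, of a kind familiar in interpolation theory. The proof uses no induction and computes no matrix entry. Its only assumption on the loci is that $[K(x_i,x_j)]$ be invertible, which is needed to define $\tilde K$. The derivative of the same identity gives the new differential system in closed form, and shows that a common bound on the degrees of its coefficients grows by at most $k$, in place of $2k$. The Airy and Bessel kernels serve as examples.
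\end{abstract}

\section{Introduction}

Since the work of Gaudin and Mehta, the laws of individual eigenvalues in random matrix theory have been computed from the gap probability $\Det(\mathbb I-\mathbf K_I)$, the Fredholm determinant of a correlation kernel restricted to a set $I$ \cite{Mehta}. Tracy and Widom \cite{TW} singled out two properties of the kernel that lead to differential equations for this determinant in the endpoints of $I$. These properties, called the TW criteria below, are shared by the sine, Airy and Bessel kernels.

Joint laws of several eigenvalues call for J\'anossy densities, in which $k$ eigenvalues are pinned at given loci. Particular cases were solved in Refs.~\cite{FO,FW,WBF}. Nishigaki \cite{N21} then gave a uniform treatment by proving that the conditioned kernel $\tilde K$ inherits the TW criteria from $K$. His proof has three steps. It reduces to $k=1$ by induction, checks the Christoffel--Darboux form for an explicit new pair of functions, and computes the differential system of that pair. He also explained the third step by writing down a gauge matrix and noting that its determinant is one. The one-locus construction is the form used in the later applications \cite{N24,N26}.

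The aim of this article is to replace these steps by one expansion of a $2\times2$ determinant, which collapses because
\begin{equation}
(x-x_j)+(x_j-x_i)+(x_i-y)=x-y .
\label{telescope}
\end{equation}
The point is to carry out the expansion for \emph{arbitrary} vectors, rather than for the component functions of the kernel. For $x\ne y$ the result gives the Christoffel--Darboux form. For $x=y$, where it would say nothing about the component functions, it gives the unit determinant that the differential system needs.

The ingredients have precedents. Bufetov \cite[Sect.~3]{Buf} showed that conditioning preserves the Christoffel--Darboux form. Claeys and Glesner \cite[Prop.~5.1]{CG} proved this by induction for general integrable kernels, with formulas for the new component functions. Rational transformations of the type used here occur in the Riemann--Hilbert approach \cite{BC,CG,CGRT}. The passage from unit determinant to zero trace is taken from Sect.~3.2 of Ref.~\cite{N21}. Our key identity is a real form of the classical kernel identity for $J$-unitary rational matrix functions in Nevanlinna--Pick interpolation (see Ref.~\cite{BGR}, and Ref.~\cite[Chap.~4]{Smith} for real nodes). It is closely tied to the preservation of displacement structure by Schur complements \cite{KS}. We do not claim the identity as new, but we prove it in full and use none of these results. What we add is its use to obtain both criteria together for every $k$, and the resulting closed formula and degree bound for the differential system.

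Section 2 recalls how the conditioned kernel arises. Section 3 contains the proof, followed by the closed formula. Section 4 specializes the formula to the Airy and Bessel kernels, and Sect.~5 compares the proofs and indicates an extension. The notation is mostly that of Refs.~\cite{TW,N21}.

\section{J\'anossy density and the conditioned kernel}

Let $K$ be a real symmetric continuous kernel on an open set $D\subset\mathbb R$. For loci $x_1,\dots,x_k\in D$ put
\begin{equation}
\bka=[\kappa_{ij}]_{i,j=1}^k,\qquad \kappa_{ij}=K(x_i,x_j),\qquad
\bk(x)=\bigl(K(x,x_1),\dots,K(x,x_k)\bigr)^t .
\end{equation}
Suppose that $\det\bka\neq0$, so that in particular the loci are distinct. The \emph{conditioned kernel} is
\begin{equation}
\tilde K(x,y)=K(x,y)-\bk(x)^t\bka^{-1}\bk(y).
\label{Ktilde}
\end{equation}
Section 3 uses only this definition, but we recall why it matters.

Suppose that $K$ governs a determinantal point process, with correlation functions $\rho_n(y_1,\dots,y_n)=\det[K(y_a,y_b)]_{a,b=1}^n$, and that $I\subset D$ satisfies $\int_IK(x,x)\,dx<\infty$. The J\'anossy density $J_k(x_1,\dots,x_k;I)$ describes the event that the loci are occupied and no further particle lies in $I$. It is given by the inclusion--exclusion series \cite[Sect.~5.4]{DVJ}
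\begin{equation}
J_k(x_1,\dots,x_k;I)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}\rho_{k+n}(x_1,\dots,x_k,y_1,\dots,y_n)\,dy_1\cdots dy_n ,
\end{equation}
which converges by Hadamard's inequality. By Schur's determinant formula the integrand equals $\det\bka\cdot\det[\tilde K(y_a,y_b)]_{a,b=1}^n$. Hence
\begin{equation}
J_k(x_1,\dots,x_k;I)=\det\bka\cdot\Det(\mathbb I-\tilde{\mathbf K}_I).
\end{equation}
This is the representation used in Ref.~\cite{N21}. In probability theory $\tilde K$ is known as the reduced Palm kernel \cite{ST}.

\section{Tracy--Widom criteria under conditioning}

\subsection{Inheritance from one identity}

For $u,v\in\mathbb R^2$ write $[u,v]=u_1v_2-u_2v_1$. A kernel satisfies the \emph{TW criteria} if there is a smooth function $\Psi=(\varphi,\psi)^t:D\to\mathbb R^2$ such that
\begin{equation}
K(x,y)=\frac{[\Psi(x),\Psi(y)]}{x-y}=\frac{\varphi(x)\psi(y)-\psi(x)\varphi(y)}{x-y},
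\label{CD}
\end{equation}
with $K(x,x)=[\Psi'(x),\Psi(x)]$ by continuity, and
\begin{equation}
m(x)\Psi'(x)=\M(x)\Psi(x),\qquad
\M=\begin{bmatrix}A&B\\-C&-A\end{bmatrix},
\label{ODE}
\end{equation}
for some polynomials $m\not\equiv0$, $A$, $B$, $C$. We abbreviate $\Psi_i=\Psi(x_i)$. The following is Theorem~1 of Ref.~\cite{N21}.

\begin{theorem}[Nishigaki]
If $K$ satisfies the TW criteria \eqref{CD}, \eqref{ODE} and $\det\bka\ne0$, then $\tilde K$ satisfies them as well, with component functions
\begin{equation}
\tilde\Psi(x)=\Psi(x)-\sum_{i}\bigl(\bka^{-1}\bk(x)\bigr)_i\Psi_i .
\end{equation}
\end{theorem}

\begin{proof}
Since $\tilde K$ and $\tilde\Psi$ are smooth, it suffices to check the criteria away from the loci. For such an $x$ and any $u\in\mathbb R^2$, define $c\in\mathbb R^k$ and $\U(x)u$ by
\begin{equation}
[u,\Psi_j]=(x-x_j)\sum_i c_i\kappa_{ij}\quad(j=1,\dots,k),\qquad
\U(x)u=u-\sum_ic_i\Psi_i .
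\label{defU}
\end{equation}
As $\bka$ is invertible, $c$ is unique, linear in $u$ and rational in $x$. Thus $\U(x)$ is a rational $2\times2$ matrix. Let $d$ be attached to $(y,v)$ as $c$ is to $(x,u)$. Using \eqref{defU}, the symmetry of $\bka$, and $[\Psi_i,\Psi_j]=(x_i-x_j)\kappa_{ij}$, we expand
\begin{align}
[u,v]-[\U(x)u,\U(y)v]
&=\sum_jd_j[u,\Psi_j]-\sum_{i,j}c_id_j[\Psi_i,\Psi_j]+\sum_ic_i[\Psi_i,v]\nonumber\\
&=\sum_{i,j}c_i\kappa_{ij}d_j\,\bigl\{(x-x_j)+(x_j-x_i)+(x_i-y)\bigr\}\nonumber\\
&=(x-y)\,c^t\bka d .
\label{key}
\end{align}

\emph{Take $u=\Psi(x)$ and $v=\Psi(y)$.} Then $c=\bka^{-1}\bk(x)$ and $d=\bka^{-1}\bk(y)$, so $\U\Psi=\tilde\Psi$, and \eqref{key} becomes $[\tilde\Psi(x),\tilde\Psi(y)]=(x-y)\tilde K(x,y)$. This is criterion \eqref{CD}.

\emph{Take $y=x$, with $u,v$ arbitrary.} Then \eqref{key} says that $\det\U(x)=1$. Hence
\begin{equation}
m\tilde\Psi'=(m\,\U'+\U\M)\,\U^{-1}\,\tilde\Psi ,
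\label{newODE}
\end{equation}
where the matrix is rational and has trace $m(\log\det\U)'+\tr\M=0$. Clearing denominators gives criterion \eqref{ODE}.
\end{proof}

\subsection{The conditioned system in closed form}

The proof of Theorem 1 is complete. To run the TW method one also wants the new coefficients, and these come from the derivative of \eqref{key}. A traceless matrix $\M(x)$ is determined by its quadratic form
\begin{equation}
H_x(u)=[\M(x)u,u]=C(x)u_1^2+2A(x)u_1u_2+B(x)u_2^2 .
\end{equation}
We also introduce a polynomial and $k$ linear forms on $\mathbb R^2$:
\begin{equation}
\omega(x)=\prod_i(x-x_i),\qquad \ell_i(w)=\sum_j(\bka^{-1})_{ij}[w,\Psi_j].
\end{equation}

\begin{proposition}
Under the assumptions of Theorem 1, $\tilde\Psi$ satisfies \eqref{ODE} with $\tilde m=\omega m$ and with polynomials $\tilde A,\tilde B,\tilde C$ whose quadratic form is
\begin{equation}
\tilde H_x(w)=\omega(x)\Biggl\{H_x\Bigl(w+\sum_i\frac{\ell_i(w)}{x-x_i}\Psi_i\Bigr)
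-m(x)\sum_{i,j}\frac{\ell_i(w)\,\kappa_{ij}\,\ell_j(w)}{(x-x_i)(x-x_j)}\Biggr\}.
\label{closed}
\end{equation}
If $m,A,B,C$ have degree at most $n$, then $\tilde m,\tilde A,\tilde B,\tilde C$ have degree at most $n+k$.
\end{proposition}

\begin{proof}
Write $w=\U(x)u$, with $c$ as in \eqref{defU}. Then
\[
[w,\Psi_j]=\sum_ic_i\kappa_{ij}\{(x-x_j)-(x_i-x_j)\}=\sum_i(x-x_i)c_i\kappa_{ij},
\]
so $c_i=\ell_i(w)/(x-x_i)$, while $u=w+\sum_ic_i\Psi_i$. Differentiating \eqref{key} in $x$ with $u,v,y$ fixed, and then setting $(y,v)=(x,u)$, gives $[\U'u,\U u]=-c^t\bka c$. The quadratic form of the matrix in \eqref{newODE}, evaluated at $w$, is therefore
\[
m[\U'u,\U u]+[\U\M u,\U u]=-m\,c^t\bka c+H_x(u).
\]
This is the expression in braces in \eqref{closed}.

When the braces are expanded, every denominator divides $\omega$ except in the terms
\[
\frac{H_x(\Psi_i)-m(x)\kappa_{ii}}{(x-x_i)^2}\,\ell_i(w)^2 .
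\]
Here the numerator vanishes at $x=x_i$, because
$m(x_i)\kappa_{ii}=[m(x_i)\Psi'(x_i),\Psi_i]=H_{x_i}(\Psi_i)$.
So \eqref{closed} is a polynomial in $x$. The expression in braces is $O(x^n)$ as $x\to\infty$, which gives the degree bound.
\end{proof}

We add three comments.
\begin{itemize}
\item For $k=1$, $\U$ is the gauge matrix of Ref.~\cite{N21}. There, and in Eq.~(29) of Ref.~\cite{N26}, $m$ is multiplied by $(x-x_i)^2$ for each locus. Proposition 2 shows that one factor always cancels. For the sine kernel with one locus the reduced form was already known \cite[Eq.~(7)]{N24}, and Ref.~\cite{N21} mentions that its Airy coefficients can be simplified.

\item The zero of $\tilde m$ at $x_i$ cannot be avoided unless $\tilde K$ vanishes identically near $(x_i,x_i)$. Indeed, let $\hat\Psi,\hat m,\hat\M$ be any data satisfying the TW criteria for $\tilde K$. By \eqref{Ktilde}, $\tilde K(x,x_i)=0$, so $[\hat\Psi(x),\hat\Psi(x_i)]=0$ for all $x$. If $\hat\Psi(x_i)\neq0$, all values of $\hat\Psi$ are parallel and $\tilde K\equiv0$. If $\hat\Psi(x_i)=0$ and $\hat m(x_i)\ne0$, uniqueness for linear differential equations gives $\hat\Psi\equiv0$ near $x_i$.

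\item Neither positivity nor the projection property of $K$ was used, and no proper principal minor of $\bka$ has to be nonzero.
\end{itemize}

\section{Examples from random matrix theory}

For comparison with the literature we take one locus $t$ with $K(t,t)>0$ and, as in Ref.~\cite{N21}, write $\varphi(t)=b\sqrt{K(t,t)}$ and $\psi(t)=a\sqrt{K(t,t)}$. Then $\ell_1(w)\Psi_1$ has components $b(aw_1-bw_2)$ and $a(aw_1-bw_2)$. Equation \eqref{closed} gives $\tilde m=(x-t)m$ and
\begin{equation}
\begin{aligned}
\tilde A&=(x-t)A+a^2B-b^2C-ab\,h,\\
\tilde B&=(x-t)B-2b(bA+aB)+b^2h,\\
\tilde C&=(x-t)C+2a(aA+bC)+a^2h,
\end{aligned}
\qquad h=\frac{b^2C+2abA+a^2B-m}{x-t}.
\end{equation}
By the proof of Proposition 2, $h$ is a polynomial. In both examples below its numerator has degree at most one, so $h$ is simply the coefficient of $x$ in that numerator.

\subsection{The Airy kernel}

Here $D=\mathbb R$, $\varphi=\mathrm{Ai}$, $\psi=\mathrm{Ai}'$ and $(m,A,B,C)=(1,0,1,-x)$. Thus $h=-b^2$ and
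\begin{equation}
\begin{aligned}
\tilde m&=x-t, &\tilde A&=b^2x+a^2+ab^3,\\
\tilde B&=x-t-2ab-b^4,\qquad &\tilde C&=-x(x-t+2ab)-a^2b^2 .
\end{aligned}
\end{equation}
Multiplying by $x-t$ and using $a^2-b^2t=1$ recovers the coefficients in Sect.~4.1 of Ref.~\cite{N21}.

\subsection{The Bessel kernel}

Here $D=(0,\infty)$, $\varphi(x)=J_\nu(\sqrt x)$ with $J_\nu$ the Bessel function, $\psi=x\varphi'$ and $(m,A,B,C)=(x,0,1,(x-\nu^2)/4)$. Thus $h=b^2/4-1$ and
\begin{equation}
\begin{aligned}
\tilde m&=x(x-t), &\tilde A&=a^2-\tfrac14b^2(x-\nu^2)-ab\,h,\\
\tilde B&=x-t-2ab+b^2h,\qquad &\tilde C&=\tfrac14(x-\nu^2)(x-t+2ab)+a^2h .
\end{aligned}
\end{equation}
Multiplying by $x-t$ and using $a^2+b^2(t-\nu^2)/4=t$ recovers the coefficients in Sect.~4.2 of Ref.~\cite{N21}.

For either kernel and $k$ loci with $\det\bka\ne0$, Proposition 2 gives coefficients of degree at most $k+1$. Repeating the one-locus step without cancellation reaches degree $2k+1$.

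\section{Conclusion and outlook}

We have derived the inheritance of the TW criteria from the telescoping sum \eqref{telescope}. The proof in Ref.~\cite{N21} is already elementary. Even in its gauge form, however, it needs a recursion for the conditioned kernels, a check of the new Christoffel--Darboux form, and a separate evaluation of the gauge matrix and its determinant. Here the recursion is absent and the other two are special cases of \eqref{key}. In return for handling $k$ loci at once, the formulas contain $\bka^{-1}$, as $\tilde K$ itself does. We have not addressed the solution of the resulting TW system or its reduction to Painlev\'e equations.

We close with an extension and a limitation.
\begin{itemize}
\item Section 5 of Ref.~\cite{N21} also considers kernels $K(x,y)=f(x)\cdot g(y)/(x-y)$ with $f,g$ valued in $\mathbb R^r$ and $f(x)\cdot g(x)=0$. The same expansion applies when $\det\bka\neq0$. With $f_i=f(x_i)$ and $g_j=g(x_j)$, define $c$ and $d$ by
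\[
u\cdot g_j=(x-x_j)\sum_ic_i\kappa_{ij},\qquad f_i\cdot v=(x_i-y)\sum_j\kappa_{ij}d_j ,
\]
and put $\U(x)u=u-\sum_ic_if_i$ and $\mathcal V(y)v=v-\sum_jd_jg_j$. Then \eqref{telescope} gives
\[
u\cdot v-\U(x)u\cdot\mathcal V(y)v=(x-y)\,c^t\bka d .
\]
Hence $\tilde K$ has the same form as $K$, with components $\U f$ and $\mathcal Vg$, and $\mathcal V^t\U=\mathbb I$. Tracelessness now takes one more step. Let $F,G$ have columns $f_i,g_i$, and let $Y=\operatorname{diag}(x-x_i)$. Then $\U=\mathbb I-F(Y\bka^t)^{-1}G^t$ and $G^tF=Y\bka^t-\bka^tY$, so
\[
\det\U=\det\bigl(\mathbb I-(Y\bka^t)^{-1}G^tF\bigr)=\frac{\det(\bka^tY)}{\det(Y\bka^t)}=1 .
\]
As in \eqref{newODE}, traceless rational systems for $f$ and $g$ pass to $\U f$ and $\mathcal Vg$.

\item The argument rests on the denominator $x-y$. It does not cover the quaternion kernels of the orthogonal and symplectic ensembles.
\end{itemize}

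\end{document}
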